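# An Eckart–Young Theorem in Reproducing Kernel Hilbert $C^*$-Modules and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal component analysis (PCA) in a reproducing kernel Hilbert $C^*$-module (RKHM) has a reconstruction error that lies in a $C^*$-algebra. If the algebra is noncommutative, this error generally has no minimum, and it is usually replaced by its trace. In this paper, we prove an optimality theorem for the error itself. Each state of the algebra turns the data into an ordinary PCA problem. We show that, over any von Neumann algebra, one orthonormal system with $r+1$ axes does at least as well as the best $r$-component solutions of all these problems simultaneously. The number $r+1$ is optimal for $m\times m$ matrices with $m\ge3$ and for every $\mathrm{II}_1$ factor. Over finite factors, we also characterize all attainable errors up to one axis. The proofs use a rounding theorem that extends the rank bounds of semidefinite programming to $\mathrm{II}_1$ factors. As an application, for every $m$-dimensional linear space of matrices, projection onto one subspace of dimension less than $(r+1)m$ approximates each member in the Frobenius norm at least as well as its own best rank-$r$ approximation.

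## 1. Introduction

Kernel PCA compresses data embedded in a reproducing kernel Hilbert space (RKHS). Its justification is the theorem of Eckart and Young (1936): the least reconstruction error with $r$ axes is the sum of all but the $r$ largest eigenvalues of the Gram matrix.

For samples composed of several variables, Hashimoto et al. (2020) replaced the RKHS with an RKHM, whose inner product takes values in a $C^*$-algebra $\mathcal A$ such as $\mathbb C^{m\times m}$. Their aim was to keep the relations between variables that a single complex number loses. Projecting samples $w_1,\ldots,w_n$ onto an orthonormal system $\mathcal S=\{p_j\}$ produces the error

$$E(\mathcal S)=\sum_{t=1}^n\Big|w_t-\sum_jp_j\langle p_j,w_t\rangle\Big|^2\in\mathcal A.$$

However, their optimality theorem (Theorem 5.3 there) concerns only the trace of $E(\mathcal S)$. Hashimoto et al. (2021, Section 6.1) posed the minimization in the order of $\mathcal A$, and approached it by gradient descent and by trace minimization. A least error need not exist, and the trace minimizer can ignore a variable that one scalar axis would reconstruct exactly (Example 2.2). This leaves the question of what PCA with RKHMs can guarantee about the $\mathcal A$-valued error.

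In this paper, we give a sharp answer. A state $\omega$ of $\mathcal A$ defines a scalar Gram matrix $[\omega(\langle w_s,w_t\rangle)]_{s,t}$. For instance, $\omega$ may select one variable or any linear combination of the embedded variables. Let $\varepsilon_r(\omega)$ be the error of $r$-component PCA fitted to this matrix alone. For every von Neumann algebra $\mathcal A$, we find an orthonormal system $\mathcal S$ with at most $r+1$ axes such that

$$\omega(E(\mathcal S))\le\varepsilon_r(\omega)\qquad\text{for every state }\omega.\tag{1}$$

There is no loss in the error, and the number of axes depends on neither $n$ nor $\mathcal A$. The additional axis is a noncommutative effect, and it cannot be removed in general.

The closest results that we know are the following. Over commutative von Neumann algebras, PCA can be performed pointwise, as in the tensor SVD of Kilmer and Martin (2011). For linear spaces of diagonal matrices and $r=1$, our matrix result follows from the maximum-volume bound in Mikhalev and Oseledets (2018, Theorem 4.2), a relative of the ellipsoid theorem of John (1948). For general linear families, Kressner and Lam (2024) use a common random subspace. They bound the error up to a factor, either on average over the parameter or, along a Lipschitz curve, in terms of the worst member. Inequality (1) compares every member with its own optimum.

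We first solve a convex relaxation and then round its solution to a projection. For matrices, the rounding is the known extreme-point argument of Choi (1975), Barvinok (1995) and Pataki (1998), which Tantipongpipat et al. (2019) applied to PCA with finitely many criteria. Extreme points also underlie Lyapunov theorems in operator algebras (Akemann and Anderson, 1991; Plosker and Ramsey, 2019), where one needs the relevant map to be non-injective. In a $\mathrm{II}_1$ factor there are infinitely many constraints, so counting linear dimensions does not give non-injectivity. We obtain it in an ultrapower from the free independence theorem of Popa (1995; 2014), and then return to the original algebra without loss.

Section 2 sets up the problem. Sections 3 and 4 treat the relaxation and the rounding. Section 5 contains the main theorems, Section 6 gives applications, and Section 7 concludes. Appendix A collects notations and standard facts, Appendix B contains the complete proofs, and Appendix C gives a pseudo-code.

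## 2. Backgrounds

We recall orthonormal systems in Section 2.1 and express the reconstruction error through the Gram matrix in Section 2.2.

### 2.1 Hilbert modules and orthonormal systems

Except in Section 5.3, $\mathcal A$ is a von Neumann algebra and $\mathcal M$ is a self-dual Hilbert $\mathcal A$-module. Self-duality is automatic for $\mathcal A=\mathbb C^{m\times m}$. In general, an RKHM is replaced by its self-dual completion, in which polar decompositions exist (Paschke, 1973). We write $|u|^2=\langle u,u\rangle$.

A finite set $\mathcal S=\{p_j\}\subseteq\mathcal M$ is an *orthonormal system* (ONS) if each $\langle p_j,p_j\rangle$ is a nonzero projection and $\langle p_i,p_j\rangle=0$ for $i\ne j$. Its elements are called *axes*, and $\Pi_{\mathcal S}=\sum_jp_j\langle p_j,\cdot\rangle$ is the associated projection.

For $\mathcal A=\mathbb C^{m\times m}$, the module $\mathcal M$ is the space of linear maps from $\mathbb C^m$ to a Hilbert space $\mathcal H$, with $\langle u,v\rangle=u^*v$. Choosing at most $s$ axes amounts to choosing a subspace of $\mathcal H$ of dimension at most $sm$. An axis is *rank-one* if $\langle p_j,p_j\rangle$ has rank one.

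### 2.2 Reconstruction error

Fix $w_1,\ldots,w_n\in\mathcal M$. In an RKHM with feature map $\phi$, these are $w_t=\phi(x_t)$. Let $G=[\langle w_s,w_t\rangle]_{s,t}\in M_n(\mathcal A)$. For a state $\omega$ and an integer $r\ge1$, put

$$G_\omega=[\omega(G_{st})]_{s,t},\qquad\varepsilon_r(\omega)=\sum_{i>r}\lambda_i(G_\omega),$$

where the eigenvalues are in decreasing order.

Let $\operatorname{Tr}:M_n(\mathcal A)\to\mathcal A$ be the sum of the diagonal entries, and let $g_1,\ldots,g_n\in\mathcal A^n$ be the columns of $G^{1/2}$. Define

$$\Phi(X)=\operatorname{Tr}(G^{1/2}XG^{1/2})=\sum_tg_t^*Xg_t.$$

A *finite factor* is a full matrix algebra or a $\mathrm{II}_1$ factor. We denote its tracial state by $\tau$ and put $\tau_n=\tau\circ\operatorname{Tr}$, so that $\tau_n(1)=n$.

**Lemma 2.1.** *Let $s\ge1$ be an integer.*

1. *If $b\in M_{n,s}(\mathcal A)$ and $bb^*\le G$, then some ONS with at most $s$ axes satisfies $E(\mathcal S)\le\operatorname{Tr}(G-bb^*)$.*
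2. *Let $\mathcal A$ be a finite factor and $B=B^*\in\mathcal A$. Some ONS with at most $s$ axes satisfies $E(\mathcal S)\le B$ if and only if some projection $P\in M_n(\mathcal A)$ satisfies $\tau_n(P)\le s$ and $\Phi(1-P)\le B$.*

The following examples show why the direct approaches fail.

**Example 2.2.** Let $\mathcal A=\mathbb C^{2\times2}$, and let $e_0,e_1,\ldots$ be orthonormal in $\mathcal H$.

(a) *There is no least error.* For $w_1=[e_1,e_3]$ and $w_2=[e_2,e_4]$, the single axes $[e_1,e_2]$ and $[e_3,e_4]$ give the errors $\operatorname{diag}(0,2)$ and $\operatorname{diag}(2,0)$. An error below both is zero, which requires two axes.

(b) *Trace minimization does not give (1).* Let $w_t=[e_t,\delta e_0]$ with $0<n\delta^2<1$. For $\omega(a)=a_{22}$, we have $\varepsilon_1(\omega)=0$. Yet the first $n$ rank-one axes found by trace minimization are all orthogonal to $e_0$.

(c) *The scalar solutions cannot simply be pooled.* Let $w_t=e_tu_t^*$, where $u_1,\ldots,u_n\in\mathbb C^2$ are pairwise nonparallel unit vectors. The optimal direction for the vector state $u_t$ is $e_t$. These directions span an $n$-dimensional space.

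## 3. A Convex Relaxation

In this section, we replace the constraints for all states by operator inequalities, and we solve them with a positive contraction in place of a projection. The definition below is an $\mathcal A$-valued form of the semidefinite description of the sum of the $r$ largest eigenvalues (Overton and Womersley, 1993). We write $h^{(n)}=\operatorname{diag}(h,\ldots,h)$.

**Definition 3.1 (Certificates).** The set of *certificates of rank $r$* is

$$\mathcal C_r=\{rh+\operatorname{Tr}Z\mid h\in\mathcal A_+,\ Z\in M_n(\mathcal A)_+,\ G\le h^{(n)}+Z\}.$$

This set is convex. Enlarging $Z$ shows that $\mathcal C_r+\mathcal A_+\subseteq\mathcal C_r$.

**Lemma 3.2.** *If $c\in\mathcal C_r$, then $\omega(\operatorname{Tr}G-c)\le\varepsilon_r(\omega)$ for every state $\omega$.*

For a finite factor, let $\mathcal F_r=\{X\in M_n(\mathcal A)\mid0\le X\le1,\ \tau_n(X)\le r\}$.

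**Proposition 3.3.** *If $\mathcal A$ is a finite factor, then $\Phi(X)\in\mathcal C_r$ for some $X\in\mathcal F_r$.*

Thus, the relaxed problem needs no additional axis.

## 4. Rounding to Projections

We now turn a positive contraction into a projection. In this section and its proofs, $\Phi$ may be any map of the form $\Phi(X)=\sum_{t=1}^lg_t^*Xg_t$ with $g_t\in\mathcal A^n$.

**Theorem 4.1 (Rounding).** *Let $\mathcal A$ be a finite factor, and let $X\in M_n(\mathcal A)$ satisfy $0\le X\le1$. There is a projection $P\in M_n(\mathcal A)$ such that*

$$\Phi(P)\ge\Phi(X),\qquad\tau_n(P)\le\tau_n(X)+1.$$

*For $\mathcal A=\mathbb C^{m\times m}$, the second inequality can be made strict.*

The constant $1$ is optimal, as is seen by taking $n=1$, $\Phi=\mathrm{id}$ and $X=\delta1$ with $\delta\downarrow0$.

The proof begins with the following substitute for dimension counting. We write $[x]$ for the range projection of $x$, and put $N(y)=[\Phi(y)]$ for $y\ge0$.

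**Proposition 4.2.** *Let $\mathcal B$ be a full matrix algebra or an ultrapower of a $\mathrm{II}_1$ factor, and let $g_t\in\mathcal B^n$. If a projection $y\in M_n(\mathcal B)$ satisfies $\tau_n(y)>\tau(N(y))$, then $\Phi(D)=0$ for some nonzero self-adjoint $D\in yM_n(\mathcal B)y$.*

**Remark 4.3.** A solution in the ultrapower gives only approximate solutions in $\mathcal A$. We therefore construct it so that $\Phi(P)-\Phi(X)$ has the largest possible support. The approximate solutions then violate the inequality only on projections of small trace, and such violations can be repaired exactly.

## 5. PCA with RKHMs in the Operator Order

Section 5.1 states the main theorem and its sharpness. Section 5.2 describes all attainable errors, and Section 5.3 considers more general $C^*$-algebras.

### 5.1 Simultaneous optimality

**Theorem 5.1 (Eckart–Young theorem for Hilbert modules).** *Let $\mathcal A$ be a von Neumann algebra, $\mathcal M$ a self-dual Hilbert $\mathcal A$-module, and $w_1,\ldots,w_n\in\mathcal M$. For every $r\ge1$, there is an ONS $\mathcal S$ with at most $r+1$ axes such that*

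$$\omega(E(\mathcal S))\le\sum_{i>r}\lambda_i(G_\omega)\qquad\text{for every state }\omega\text{ of }\mathcal A.$$

**Proposition 5.2 (Sharpness).** *Let $\mathcal A$ be $\mathbb C^{m\times m}$ with $m\ge3$, or any $\mathrm{II}_1$ factor. For every $r\ge1$, there is a Gram matrix $G\in M_{r+1}(\mathcal A)$ for which no ONS with at most $r$ axes satisfies (1).*

The substance of Theorem 5.1 lies in the noncommutative finite algebras. For commutative $\mathcal A$, pointwise PCA uses $r$ axes. For properly infinite $\mathcal A$, we have $\mathcal A^n\cong\mathcal A$, and one axis gives zero error.

### 5.2 Attainable errors

Let $\mathcal A$ be a finite factor. For invertible $a\in\mathcal A_+$, put

$$\mu_s(a)=\inf\{\tau(aE(\mathcal S)a)\mid\mathcal S\text{ has at most }s\text{ axes}\}.$$

This is the optimal value of trace minimization for the rescaled samples $w_ta$. If $E(\mathcal S)\le B$ can be achieved with $s$ axes, then clearly

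$$\tau(aBa)\ge\mu_s(a)\qquad\text{for all invertible }a\in\mathcal A_+.\tag{2}$$

Up to one axis, these scalar conditions are the only obstructions.

**Theorem 5.3.** *If $B=B^*\in\mathcal A$ satisfies (2), then $E(\mathcal S)\le B$ for some ONS with at most $s+1$ axes.*

### 5.3 Other $C^*$-algebras

A $C^*$-algebra may have few projections, so here we count generators of a submodule in place of axes.

**Corollary 5.4.** *Let $\mathcal A$ be a unital $C^*$-algebra of nuclear dimension at most $d$, let $w_1,\ldots,w_n$ lie in a Hilbert $\mathcal A$-module, and let $\eta>0$. There are $\hat w_1,\ldots,\hat w_n$ in a submodule with $(d+1)(r+1)$ generators such that, for every state $\omega$,*

$$\omega\Big(\sum_t|w_t-\hat w_t|^2\Big)\le\varepsilon_r(\omega)+\eta.$$

**Remark 5.5.** Some dependence on $\mathcal A$ is necessary. Let $\mathcal A=C(\mathbb{CP}^k)$, and let $\mathcal M$ be the module of sections of the tautological line bundle. Let $w_t(x)$ be the columns of the projection onto the line $x\subseteq\mathbb C^{k+1}$. Then $\varepsilon_1$ vanishes at every point evaluation. Any $k$ sections have a common zero, because the $k$-th power of the first Chern class is nonzero. At that point the error is $1$.

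## 6. Applications

Here $\mathcal A=\mathbb C^{m\times m}$. The axes in Theorem 5.1 can then be computed from $G$ by one semidefinite program and at most $mn$ linear-algebraic steps (Appendix C).

### 6.1 Structured data and linear families of matrices

Hashimoto et al. (2020) use the kernel $k(x,y)=[\tilde k(x_i,y_j)]_{i,j}$, where $\tilde k$ is a scalar kernel with feature map $\tilde\phi$. For this kernel and every $\xi\in\mathbb C^m$, Theorem 5.1 bounds $\xi^*E(\mathcal S)\xi$ by the error of $r$-component kernel PCA fitted to the features $\sum_i\xi_i\tilde\phi(x_{t,i})$. One model thus serves every variable, contrast and weighted mean, including those chosen after fitting.

The result can also be stated without modules. We write $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm and $P_V$ for the projection onto $V$.

**Corollary 6.1.** *Let $\mathcal L$ be a complex linear space of matrices, or of Hilbert–Schmidt operators, of dimension at most $m$. There is a subspace $V$ of the target space with $\dim V\le(r+1)m-1$ such that*

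$$\|A-P_VA\|_F\le\min_{\operatorname{rank}A'\le r}\|A-A'\|_F\qquad\text{for every }A\in\mathcal L.$$

*For $m\ge3$ and $r\ge1$, dimension $rm$ does not suffice in general.*

### 6.2 Reduced Perron–Frobenius operators

Let $x_0,\ldots,x_T$ be a trajectory such that $\phi(x_0),\ldots,\phi(x_{T-1})$ are $\mathcal A$-linearly independent, and let $\mathcal W_T$ be their span. The residual of an $\mathcal A$-linear map $L$ on $\mathcal W_T$ is

$$R(L)=\sum_{t=0}^{T-1}|L\phi(x_t)-\phi(x_{t+1})|^2.$$

It is minimized by the map $\hat K$ that sends $\phi(x_t)$ to the projection of $\phi(x_{t+1})$ onto $\mathcal W_T$ (Hashimoto et al., 2020, Theorem 6.1). This estimator can be compressed with a guarantee in the matrix order.

**Corollary 6.2.** *There is an ONS $\mathcal S\subseteq\mathcal W_T$ with at most $r+1$ axes such that $R(\Pi_{\mathcal S}\hat K)\le R(L)$ for every $L$ whose range is spanned by at most $r$ rank-one axes.*

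## 7. Conclusions

We showed that $r+1$ axes in a Hilbert module over a von Neumann algebra match optimal $r$-component PCA in all states at once, and that this number is sharp. Over finite factors, weighted trace minimization determines the attainable errors up to one axis.

Among factors, the only case in which we have not determined the optimal number of axes is $\mathbb C^{2\times2}$, where it is $r$ or $r+1$. We also leave open the exact dimension in Corollary 6.1 and the optimal number of generators in Corollary 5.4.

## Appendix A. Notations and standard facts

We regard $\mathcal A^n$ as $M_{n,1}(\mathcal A)$. The spectral projection of $x$ for a set $I$ is $1_I(x)$. Compactness and closedness refer to the ultraweak topology. Ultrapowers are tracial and are taken along a free ultrafilter on $\mathbb N$.

We use the following facts; see Kadison and Ringrose (1986) for the theory of projections and direct integrals.

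- The projections $[x]$ and $[x^*]$ have the same trace.
- For projections, $\tau(p\vee q)\le\tau(p)+\tau(q)$. If $p\wedge(1-q)=0$, then $\tau(p)\le\tau(q)$.
- In a finite factor, $\tau(p)\le\tau(q)$ implies that $p$ is equivalent to a subprojection of $q$.
- If $bb^*\le G$, then $b=G^{1/2}c$ for a contraction $c=[G]c$ with entries in the same von Neumann algebra (Douglas factorization).
- An ultrapower of a $\mathrm{II}_1$ factor is a $\mathrm{II}_1$ factor, and its projections lift to sequences of projections.

Since $\ker\Phi(y)=\bigcap_t\ker(y^{1/2}g_t)$ for $y\ge0$, we also have

$$N(y)=N([y])=\bigvee_t[g_t^*y].$$

## Appendix B. Proofs

### Proof of Lemma 2.1

Let $W=[w_1,\ldots,w_n]:\mathcal A^n\to\mathcal M$ have the polar decomposition $W=UG^{1/2}$. Then $U^*U=[G]$, $w_t=Ug_t$, and

$$E(\mathcal S)=\Phi(1-U^*\Pi_{\mathcal S}U).$$

For part 1, write $b=G^{1/2}c$ with a contraction $c=[G]c$ whose columns are $c_1,\ldots,c_s$. Put $P_0=0$ and $P_j=[c_1]\vee\cdots\vee[c_j]$. The polar part $v_j$ of $(1-P_{j-1})c_j$ satisfies $v_jv_j^*=P_j-P_{j-1}$. The nonzero vectors among the $Uv_j$ form an ONS with $U^*\Pi_{\mathcal S}U=P_s\ge cc^*$. Hence $E(\mathcal S)\le\Phi(1-cc^*)=\operatorname{Tr}(G-bb^*)$.

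For part 2, given $\mathcal S$, let $P=\bigvee_j[U^*p_j]$. Then $\tau_n(P)\le s$ and $P\ge U^*\Pi_{\mathcal S}U$, so $\Phi(1-P)\le E(\mathcal S)$. Conversely, a projection with $\tau_n(P)\le s$ equals $vv^*$ for some $v\in M_{n,s}(\mathcal A)$, and part 1 applies to $b=G^{1/2}v$. ∎

### Proof of Lemma 3.2

Write $c=rh+\operatorname{Tr}Z$ as in Definition 3.1. States are completely positive, so $G_\omega\le\omega(h)I+Z_\omega$ and $Z_\omega\ge0$. For a scalar projection $Q$ of rank at most $r$, it follows that

$$\operatorname{tr}(QG_\omega)\le r\omega(h)+\operatorname{tr}Z_\omega=\omega(c).$$

The maximum of the left side is $\omega(\operatorname{Tr}G)-\varepsilon_r(\omega)$. This argument is valid over any $C^*$-algebra. ∎

### Proof of Proposition 3.3

If $r\ge n$, take $X=1$, $h=0$ and $Z=G$. Assume $r<n$, and put $\mathcal K=\Phi(\mathcal F_r)$. This set is compact and convex.

*Step 1: a certificate for each weight.* Let $a\in\mathcal A_+$ be invertible, and put

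$$H=a^{(n)}Ga^{(n)},\qquad H'=G^{1/2}(a^2)^{(n)}G^{1/2}.$$

These operators have the same spectral distribution. Choose $\theta\ge0$ with

$$\tau_n(1_{(\theta,\infty)}(H))\le r\le\tau_n(1_{[\theta,\infty)}(H)).$$

For $X\in\mathcal F_r$, we have

$$\tau(a^2\Phi(X))=\tau_n(H'X)\le r\theta+\tau_n((H-\theta)_+).$$

Equality holds for $X=1_{(\theta,\infty)}(H')+\lambda1_{\{\theta\}}(H')$, where $\lambda\in[0,1]$ is chosen so that $\tau_n(X)=r$. Define

$$h=\theta a^{-2},\qquad Z=(a^{-1})^{(n)}(H-\theta)_+(a^{-1})^{(n)}.$$

Then $0\le Z\le G\le h^{(n)}+Z$. Thus $c(a)=rh+\operatorname{Tr}Z$ belongs to $\mathcal C_r$, and

$$r\theta\le\tau(a^2c(a))=\max_{x\in\mathcal K}\tau(a^2x).\tag{3}$$

*Step 2: separation.* If $h,Z\ge0$ and $\|rh+\operatorname{Tr}Z\|\le M$, then $\|h\|\le M$ and $\|Z\|\le nM$. Hence $\mathcal C_r$ meets each closed ball in a compact set. By the Krein–Šmulian theorem, $\mathcal C_r$ is closed.

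Suppose $\mathcal K\cap\mathcal C_r=\emptyset$. Then some normal self-adjoint functional $\varphi$ satisfies

$$\alpha:=\max_{\mathcal K}\varphi<\inf_{\mathcal C_r}\varphi.\tag{4}$$

It is positive because $\mathcal C_r+\mathcal A_+\subseteq\mathcal C_r$. Since $\mathcal K$ is bounded and $\mathcal C_r\subseteq\mathcal A_+$, adding a small positive multiple of $\tau$ preserves (4). We may therefore assume $\varphi=\tau(\rho\,\cdot)$ with $\rho\in L^1(\mathcal A)$ and $\rho\ge\delta>0$.

For integers $k\ge\delta$, put $\rho_k=\min(\rho,k)$ and $c_k=c(\rho_k^{1/2})$. By (3), $\tau(\rho_kc_k)\le\alpha$ and $\|c_k\|\le\alpha/\delta+\|\operatorname{Tr}G\|$. Consequently,

$$\varphi(c_k)\le\alpha+\|\rho-\rho_k\|_1\|c_k\|\longrightarrow\alpha,$$

which contradicts (4). ∎

### Proof of Proposition 4.2

Put $e=N(y)$. Since $yg_t(1-e)=0$, the map $\Phi$ sends $yM_n(\mathcal B)y$ into $e\mathcal Be$. It suffices to find any nonzero element of the kernel of this restriction, because we can then take its real or imaginary part. For a matrix algebra, $\operatorname{rank}y>\operatorname{rank}e$, so the domain has larger dimension than the target.

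Now let $\mathcal B$ be an ultrapower, and let $\mathcal B_0$ be the unital von Neumann subalgebra generated by the entries of $y$ and the $g_t$. We count von Neumann dimensions over $\mathcal D=\mathcal B_0\mathbin{\bar\otimes}\mathcal B_0^{\mathrm{op}}$. This device comes from the theory of $L^2$-homology (Connes and Shlyakhtenko, 2005).

Popa's theorem states that, for every countably generated von Neumann subalgebra of $\mathcal B$, there is a diffuse abelian subalgebra of $\mathcal B$ freely independent of it (Popa, 2014, Theorem 0.1(b) with $B=\mathbb C$). In particular, there is a centered semicircular element $\sigma\in\mathcal B$ of variance one that is free from $\mathcal B_0$. On the algebraic tensor product, define

$$J(a\otimes b^{\mathrm{op}})=a\sigma b.$$

Freeness gives $\tau(\sigma a\sigma b)=\tau(a)\tau(b)$ for $a,b\in\mathcal B_0$. Hence $J$ is isometric for the $L^2$-norms.

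The map $J$ is also bounded for the operator norms; compare Biane and Speicher (1998). To see this, let $\mathcal B_0$ act on the first tensor factor of $\bigoplus_{k\ge1}L^2(\mathcal B_0)^{\otimes k}$, and put $\ell\zeta=1\otimes\zeta$. Then $\ell^*a\ell=\tau(a)1$. In the vector state of $1\in L^2(\mathcal B_0)$, the element $\ell+\ell^*$ is semicircular of variance one and free from $\mathcal B_0$ (Shlyakhtenko, 1999). Since $\tau$ is faithful, norms in this model dominate the corresponding norms in $\mathcal B$. For $\vartheta=\sum_ia_i\otimes b_i^{\mathrm{op}}$, we have

$$\Big\|\sum_ia_i\ell b_i\Big\|^2=\Big\|\sum_{i,j}\tau(a_i^*a_j)b_i^*b_j\Big\|=\|(\tau\otimes\mathrm{id})(\vartheta\vartheta^*)\|\le\|\vartheta\|^2,$$

$$\Big\|\sum_ia_i\ell^*b_i\Big\|^2=\Big\|\sum_{i,j}\tau(b_ib_j^*)a_ia_j^*\Big\|=\|(\mathrm{id}\otimes\tau)(\vartheta\vartheta^*)\|\le\|\vartheta\|^2.$$

Thus $\|J\vartheta\|\le2\|\vartheta\|$. By the Kaplansky density theorem, $J$ extends to an $L^2$-isometric map $\mathcal D\to\mathcal B$ that satisfies

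$$J((a\otimes b^{\mathrm{op}})\vartheta)=aJ(\vartheta)b.\tag{5}$$

Index $\mathcal D^{n^2}$ by pairs $(i,j)$. Define a matrix $\hat y$ and a row $\gamma$ over $\mathcal D$ by

$$\hat y_{(i,j),(i',j')}=y_{ii'}\otimes y_{j'j}^{\mathrm{op}},\qquad\gamma_{(i,j)}=\sum_tg_{t,i}^*\otimes g_{t,j}^{\mathrm{op}},$$

where $g_{t,i}$ is the $i$-th entry of $g_t$. Then $\hat y$ is a projection of unnormalized trace $\tau_n(y)^2$.

The row $L=(e\otimes e^{\mathrm{op}})\gamma\hat y$ satisfies $[L]\le e\otimes e^{\mathrm{op}}$ and $[L^*]\le\hat y$. The trace of $[L^*]$ is therefore at most $\tau(e)^2<\tau_n(y)^2$. Hence $\hat y-[L^*]$ has a nonzero column $\Theta$, and this column satisfies $\hat y\Theta=\Theta$ and $L\Theta=0$.

Put $D_{ij}=J(\Theta_{(i,j)})$. Then $D\ne0$. By (5), we have $yDy=D$ and $\Phi(D)=e\Phi(D)e=J(L\Theta)=0$. ∎

### Proof of Theorem 4.1

We need four lemmas. The first is the extreme-point argument.

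**Lemma B.1.** *Let $\mathcal B$ be as in Proposition 4.2, and let $0\le X\le p$ for a projection $p\in M_n(\mathcal B)$. There is $Y$ with $0\le Y\le p$, $\Phi(Y)=\Phi(X)$ and $\tau_n(Y)\le\tau_n(X)$ such that $y=1_{(0,1)}(Y)$ satisfies $\tau_n(y)\le\tau(N(y))$.*

*Proof.* On the compact convex set $\{Y\mid0\le Y\le p,\ \Phi(Y)=\Phi(X)\}$, the functional $\tau_n$ attains its minimum at an extreme point $Y$. Suppose $\tau_n(y)>\tau(N(y))$. For small $\delta>0$, the projection $y_\delta=1_{[\delta,1-\delta]}(Y)$ satisfies

$$\tau_n(y_\delta)>\tau(N(y))\ge\tau(N(y_\delta)).$$

Proposition 4.2 gives a self-adjoint $D=y_\delta Dy_\delta$ of norm one with $\Phi(D)=0$. Both $Y+\delta D$ and $Y-\delta D$ belong to the set, contradicting extremality. ∎

The next two lemmas enlarge the support $N(y)$ at a controlled cost.

**Lemma B.2.** *Over a finite factor, let $y\le R$ be projections. There is a projection $q$ such that $y\le q\le R$, $N(q)=N(R)$ and*

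$$\tau_n(q)\le\tau_n(y)-\tau(N(y))+1.$$

*Proof.* Put $q_0=y$. For $t=1,\ldots,l$, define

$$e_{t-1}=1-N(q_{t-1}),\qquad z_t=[Rg_te_{t-1}],\qquad q_t=q_{t-1}\vee z_t,$$

and let $e_l=1-N(q_l)$. Since $e_t\le e_{t-1}$ and $z_t\le q_t\le R$, we have $Rg_te_t=z_tg_te_t=0$. Hence $z_t=[Rg_t(e_{t-1}-e_t)]$, so $\tau_n(z_t)\le\tau(e_{t-1}-e_t)$. Summing over $t$ gives the trace bound for $q=q_l$. Finally, $Rg_te_l=0$ for every $t$, so $N(R)\le N(q)\le N(R)$. ∎

**Lemma B.3.** *Over a $\mathrm{II}_1$ factor, let $R\le\bigvee_t[g_t]$ be a projection with $\tau_n(R)>1$. Some projection $y\le R$ satisfies $\tau_n(y)<\tau(N(y))$.*

*Proof.* Suppose that $\tau(N(y))\le\tau_n(y)$ for all projections $y\le R$. After renumbering, $c=g_1^*Rg_1\ne0$. The projection $R'=R-[Rg_1]$ has positive trace, and $g_1^*R'=0$.

A maximal abelian subalgebra containing $c$ is diffuse. Choose in it orthogonal projections $f_1,f_2\le[c]$ with $0<\tau(f_1)=\tau(f_2)\le\tau_n(R')$. Choose a projection $z\le R'$ of this trace, and columns $v_1,v_2$ with $v_i^*v_i=f_i$ and $v_iv_i^*=z$.

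For $\lambda\in\{0,1\}$, put $v=Rg_1f_i+\lambda v_i$. Then $[v]\le R$, and $\tau_n([v])\le\tau(f_i)$ because $v=vf_i$. On the other hand, $N([v])\ge[g_1^*v]=[cf_i]=f_i$. Our supposition forces $N([v])=f_i$, so $(1-f_i)g_t^*v=0$ for every $t$.

Subtracting the cases $\lambda=0$ and $\lambda=1$ gives $N(z)\le f_i$. This holds for both $i$, so $N(z)=0$. Thus $zg_t=0$ for all $t$, contradicting $0\ne z\le\bigvee_t[g_t]$. ∎

The last lemma repairs a violation that has small support.

**Lemma B.4.** *Over a finite factor, let $P\le p$ be projections and let $0\le X\le p$. Put $f=1_{(-\infty,0)}(\Phi(P)-\Phi(X))$. There is a projection $P'\le p$ such that $\Phi(P')\ge\Phi(X)$ and $\tau_n(P')\le\tau_n(P)+l\tau(f)$.*

*Proof.* Put $a=\Phi(p-P)$, $b=\Phi(p-X)$, $u=(a+b)^{1/2}$ and $e=[u]$. Write $a=ucu$ with $0\le c\le e$, so that $b=u(e-c)u$. Define

$$f_0=1_{(1/2,1]}(c),\qquad f_1=e-[u(e-f_0)].$$

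Since $u$ is injective on the range of $e$, we have $\tau([uf_1])=\tau(f_1)=\tau(f_0)$. Also $(e-f_0)uf_1=0$. Therefore $[uf_1]=f_0$.

For a nonzero vector $\xi$ in the range of $f_1$,

$$\langle\xi,(b-a)\xi\rangle=\langle u\xi,(e-2c)u\xi\rangle<0.$$

Since $b-a=\Phi(P)-\Phi(X)$, this shows $f_1\wedge(1-f)=0$. Hence $\tau(f_1)\le\tau(f)$, and

$$P'=P\vee\bigvee_t[pg_tf_1]\le p$$

satisfies the trace bound.

The element $a'=\Phi(p-P')$ satisfies $0\le a'\le a$ and $a'f_1=0$. Write $a'=uc'u$ with $0\le c'\le c$. Then $c'uf_1=0$, so $c'f_0=0$. It follows that

$$c'\le(e-f_0)c(e-f_0)\le e-c.$$

Thus $a'\le b$, which means $\Phi(P')\ge\Phi(X)$. ∎

*Proof of Theorem 4.1.* For a matrix algebra, apply Lemma B.1 with $p=1$ and put $P=[Y]$. Then $\Phi(P)\ge\Phi(X)$. Moreover, $\tau_n(P)-\tau_n(Y)=\tau_n(y(1-Y))<1$, because $\tau_n(y)\le1$ and $yY\ne0$ unless $y=0$.

Now let $\mathcal A$ be a $\mathrm{II}_1$ factor.

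*Step 1: reductions.* Compressing $X$ by $\bigvee_t[g_t]$ preserves $\Phi(X)$ and does not increase the trace. We may thus assume $[X]\le\bigvee_t[g_t]$. We next subtract $1_{\{1\}}(X)$, to be added back at the end. It then suffices to find $P\le p:=[X]$ under the assumption $[p-X]=p$.

If $\tau_n(p)\le\tau_n(X)+1$, take $P=p$. From now on, assume $\tau_n(p-X)>1$, and put $e=N(p)=N(p-X)$.

*Step 2: a solution in the ultrapower.* Apply Lemma B.1 in an ultrapower $\mathcal B$ of $\mathcal A$ to obtain $Y$. Put $Q=1_{\{1\}}(Y)$ and $R=p-Q=[p-Y]$. Since $\Phi(p-Y)=\Phi(p-X)$, we have $N(R)=e$. Choose a projection $y\le R$ as follows.

- If $Y$ is not a projection, take $y=1_{(0,1)}(Y)$. Then $\tau_n(y)\le\tau(N(y))$ and $\tau_n(Q)<\tau_n(X)$.
- If $Y=Q$, then $\tau_n(R)\ge\tau_n(p-X)>1$. Take $y$ from Lemma B.3. Then $\tau_n(y)<\tau(N(y))$ and $\tau_n(Q)\le\tau_n(X)$.

Take $q$ from Lemma B.2, and put $P_\infty=Q+q\le p$. In both cases,

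$$\tau_n(P_\infty)<\tau_n(X)+1.\tag{6}$$

Also, $P_\infty-Y$ is positive with range projection $q$. Therefore

$$\Delta:=\Phi(P_\infty)-\Phi(X)\ge0,\qquad[\Delta]=N(q)=e.\tag{7}$$

*Step 3: return to $\mathcal A$.* Represent $P_\infty$ by projections $P_k\le p$ in $M_n(\mathcal A)$. The elements $\Delta_k=\Phi(P_k)-\Phi(X)$ lie in $e\mathcal Ae$ and represent $\Delta$. Put $f_k=1_{(-\infty,0)}(\Delta_k)\le e$.

For $\delta>0$, choose a continuous function $\chi$ with $1_{(-\infty,0]}\le\chi\le1_{(-\infty,\delta]}$. Taking limits along the ultrafilter and using (7), we obtain

$$\lim_k\tau(f_k)\le\lim_k\tau(e\chi(\Delta_k))=\tau(e\chi(\Delta))\le\tau(1_{(0,\delta]}(\Delta)).$$

Letting $\delta\downarrow0$ gives $\lim_k\tau(f_k)=0$. By (6), some $k$ satisfies $\tau_n(P_k)+l\tau(f_k)<\tau_n(X)+1$. Lemma B.4 applied to $P_k$ gives the required projection. ∎

### Proof of Theorem 5.1

We prove that, for every von Neumann algebra $\mathcal A$ and every $G\in M_n(\mathcal A)_+$, there are $b\in M_{n,r+1}(\mathcal A)$, $h\in\mathcal A_+$ and $Z\in M_n(\mathcal A)_+$ such that

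$$bb^*\le G\le h^{(n)}+Z,\qquad rh+\operatorname{Tr}Z\le\operatorname{Tr}(bb^*).\tag{8}$$

Then $\operatorname{Tr}(bb^*)\in\mathcal C_r$, and the theorem follows from Lemmas 2.1 and 3.2. Note that (8) bounds $\|b\|$, $\|h\|$ and $\|Z\|$ in terms of $n$ and $\|G\|$.

*Factors.* For a finite factor, Proposition 3.3 and Theorem 4.1 give a projection $P$ with $\tau_n(P)\le r+1$ and $\Phi(P)\in\mathcal C_r$. Write $P=vv^*$ with $v\in M_{n,r+1}(\mathcal A)$, and take $b=G^{1/2}v$. For an infinite factor, there is $v\in M_{n,r+1}(\mathcal A)$ with $vv^*=1$. Take $b=G^{1/2}v$, $h=0$ and $Z=G$.

*Algebras on a separable Hilbert space.* Decompose $\mathcal A=\int^\oplus\mathcal A_x\,d\nu(x)$ into factors over a standard Borel space. After splitting this space into countably many parts and removing a null set, we may assume the following:

- all $\mathcal A_x$ act on one separable Hilbert space;
- $x\mapsto G(x)\in M_n(\mathcal A_x)_+$ is Borel and bounded by $\|G\|$;
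- countably many Borel fields $y_i(x)$ are strongly dense in the unit ball of $\mathcal A_x'$.

Consider the tuples $(x,b,h,Z)$ such that $h,Z\ge0$, condition (8) holds for $G(x)$, and all entries of $b,h,Z$ commute with every $y_i(x)$. Closed balls of operators are Polish in the strong-$*$ topology, and these tuples form a Borel set. By the factor case, its section over each $x$ is nonempty.

The Jankov–von Neumann theorem states that a Borel set with nonempty sections has a universally measurable selection (Kechris, 1995, Theorem 18.1). The selected fields are bounded, so they define a solution of (8) over $\mathcal A$.

*General algebras.* We may replace $\mathcal A$ by the von Neumann algebra generated by $1$ and the entries of $G$. The GNS space of any normal state is then separable, and the GNS representation is faithful on a nonzero central summand. By a maximality argument, $\mathcal A$ is a direct product of algebras of the preceding kind. The uniformly bounded solutions on the summands combine to give a solution over $\mathcal A$. ∎

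### Proof of Proposition 5.2

Write $\mathcal A=\mathbb C^{m\times m}\otimes\mathcal N$ with $m\ge3$ and a finite factor $\mathcal N$. In the matrix case $\mathcal N=\mathbb C$, and in the $\mathrm{II}_1$ case we can take $m=3$.

Identify $\mathbb C^m$ with $\operatorname{Sym}^{m-1}(\mathbb C^2)$. Let $S$ be the projection of $\mathbb C^2\otimes\mathbb C^m$ onto $\operatorname{Sym}^m(\mathbb C^2)$. It has rank $m+1$, and we regard it as an element of $M_2(\mathcal A)$. With $n=r+1$, put

$$F=1_{r-1}\oplus0_2,\qquad F'=1_{r-1}\oplus S,\qquad G=F+F'.$$

Then $\tau_n(F')=r+1/m$, and $G$ is the Gram matrix of the columns of $G^{1/2}$.

Suppose that $r$ axes suffice. By Lemma 2.1, there is a projection $P$ with $\tau_n(P)\le r$ such that $E=\Phi(1-P)$ satisfies $\omega(E)\le\varepsilon_r(\omega)$ for all $\omega$.

For a unit vector $v\in\mathbb C^2$, put $\xi_v=v^{\otimes(m-1)}$ and $E_v=(\xi_v^*\otimes1)E(\xi_v\otimes1)\in\mathcal N$. The projection $S$ is the average of the identity and the $m-1$ transpositions involving the first tensor factor. Hence, if $\omega$ is the product of the vector state $\xi_v$ and any state of $\mathcal N$, then

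$$G_\omega=2I_{r-1}\oplus\frac1m\big(I_2+(m-1)vv^*\big).$$

Thus $\varepsilon_r(\omega)=1/m$, and so $E_v\le m^{-1}1$. By Schur's lemma, the average of $\xi_v\xi_v^*$ over the sphere is $I_m/m$. Therefore

$$\tau(E)=\int\tau(E_v)\,dv\le\frac1m.\tag{9}$$

On the other hand,

$$\tau(E)=\tau_n(F(1-P))+\tau_n(F')-\tau_n(F'P)\ge\tau_n(F')-\tau_n(P)\ge\frac1m.\tag{10}$$

Equality in (9) and continuity give $E_v=m^{-1}1$ for all $v$. The matrices $\xi_v\xi_v^*$ span $\mathbb C^{m\times m}$ by polarization, so $E=m^{-1}1$.

Equality in (10) gives $F\le P\le F'$ and $\tau_n(P)=r$. Hence $G^{1/2}(1-P)G^{1/2}=F'-P$. This is a projection of trace $1/m$ supported in the last two coordinates. The element $E$ is the sum of its last two diagonal entries, each of which has a range projection of trace at most $1/m$. Thus $\tau([E])\le2/m<1$, contradicting $E=m^{-1}1$. ∎

### Proof of Theorem 5.3

Suppose that the compact convex set $\mathcal E=\{\Phi(1-X)\mid X\in\mathcal F_s\}$ does not meet $B-\mathcal A_+$. Separation gives a normal positive functional $\varphi$ with $\varphi(B)<\min_{\mathcal E}\varphi$.

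The functionals $\tau(a\cdot a)$ with invertible $a\in\mathcal A_+$ are norm dense among the normal positive functionals. Since $\mathcal E$ is bounded, we may take $\varphi$ of this form. By Lemma 2.1, $\min_{\mathcal E}\varphi\le\mu_s(a)$, contradicting (2).

Hence $\Phi(1-X)\le B$ for some $X\in\mathcal F_s$. Theorem 4.1 and Lemma 2.1 give the required ONS. ∎

### Proof of Corollary 5.4

Let $\delta=\eta/(n+r)$. By the definition of nuclear dimension (Winter and Zacharias, 2010), there are finite-dimensional $C^*$-algebras $\mathcal A_0,\ldots,\mathcal A_d$, completely positive maps $\psi_i:\mathcal A\to\mathcal A_i$, and completely positive order zero maps $\varphi_i:\mathcal A_i\to\mathcal A$ such that

$$\Big\|G-\sum_i\varphi_i\psi_i(G)\Big\|\le\delta.$$

Here all maps act entrywise. Each $\varphi_i$ has a completely positive square root satisfying $\varphi_i^{1/2}(x)\varphi_i^{1/2}(y)=\varphi_i(xy)$ (Winter and Zacharias, 2009).

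Let $(b_i,h_i,Z_i)$ solve (8) for $\psi_i(G)$. Put

$$b=[\varphi_0^{1/2}(b_0),\ldots,\varphi_d^{1/2}(b_d)],\qquad h=\sum_i\varphi_i(h_i),\qquad Z=\sum_i\varphi_i(Z_i).$$

With $H=G+\delta1$, we obtain

$$bb^*\le H,\qquad G\le(h+\delta1)^{(n)}+Z,\qquad rh+\operatorname{Tr}Z\le\operatorname{Tr}(bb^*).$$

In particular, $\operatorname{Tr}(bb^*)+r\delta1\in\mathcal C_r$.

Let $W=[w_1,\ldots,w_n]$ and $\hat W=WH^{-1}bb^*$. The columns $\hat w_t$ of $\hat W$ lie in the submodule generated by the $(d+1)(r+1)$ columns of $WH^{-1}b$. For $D=H-bb^*$, we have $0\le D\le H$, and so

$$(W-\hat W)^*(W-\hat W)=DH^{-1}GH^{-1}D\le DH^{-1}D\le D.$$

By Lemma 3.2, $\omega(\operatorname{Tr}D)\le\varepsilon_r(\omega)+(n+r)\delta$. ∎

### Proof of Corollary 6.1

Parametrize $\mathcal L$ linearly as $A(\xi)$ with $\xi\in\mathbb C^m$. First suppose that these operators have $n$ columns, and let $w_t\xi$ be the $t$-th column of $A(\xi)$. For the state given by a unit vector $\xi$, we have $G_\omega=A(\xi)^*A(\xi)$.

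Proposition 3.3 and Theorem 4.1 give a projection $P$ of rank less than $(r+1)m$ with $\Phi(P)\in\mathcal C_r$. Let $V$ be the range of $UP$, with $U$ as in the proof of Lemma 2.1. By Lemma 3.2,

$$\|(1-P_V)A(\xi)\|_F^2\le\sum_t\|U(1-P)g_t\xi\|^2\le\xi^*\Phi(1-P)\xi\le\varepsilon_r(\omega).$$

By the classical Eckart–Young theorem, this is the required bound.

For Hilbert–Schmidt operators, we may assume that the domain is separable. Apply the finite case to the first $n$ columns to obtain $V_n$. An ultraweak cluster point $X$ of the $P_{V_n}$ is a positive contraction of rank at most $(r+1)m-1$. Passing to the limit gives $\operatorname{tr}(XAA^*)\ge\sum_{i\le r}\lambda_i(A^*A)$ for all $A\in\mathcal L$. Take $V$ to be the range of $X$.

The last assertion follows from the proof of Proposition 5.2, which uses only vector states in the matrix case. ∎

### Proof of Corollary 6.2

Apply Theorem 5.1 in $\mathcal W_T$ to the vectors $w_t=\hat K\phi(x_t)$. By orthogonality,

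$$R(L)=R(\hat K)+\sum_t|L\phi(x_t)-w_t|^2,\qquad R(\Pi_{\mathcal S}\hat K)=R(\hat K)+E(\mathcal S).$$

Let $\xi\in\mathbb C^m$ be a unit vector with vector state $\omega$. The vectors $(L\phi(x_t))\xi$ lie in a subspace of dimension at most $r$. The classical Eckart–Young theorem gives

$$\sum_t\|(L\phi(x_t)-w_t)\xi\|^2\ge\varepsilon_r(\omega)\ge\xi^*E(\mathcal S)\xi.$$

Since $\xi$ is arbitrary, the claim follows. ∎

## Appendix C. Pseudo-code

The following procedure for $\mathcal A=\mathbb C^{m\times m}$ is stated in exact arithmetic.

**Algorithm 1 (Simultaneously optimal PCA).** The inputs are $W=[w_1,\ldots,w_n]$, its Gram matrix $G$, and $r$.

1. Solve the semidefinite feasibility problem
$$0\le X\le1,\quad\tau_n(X)\le r,\quad h\ge0,\quad Z\ge0,\quad G\le h^{(n)}+Z,\quad rh+\operatorname{Tr}Z\le\Phi(X).$$
2. Replace $X$ by $[G]X[G]$.
3. While $y=1_{(0,1)}(X)$ has rank greater than $m$, find a nonzero Hermitian $D=yDy$ with $\Phi(D)=0$ and $\tau_n(D)\le0$. Replace $X$ by $X+\lambda D$, using the largest $\lambda$ for which $0\le X+\lambda D\le1$.
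4. Group an orthonormal basis of the range of $X$ into blocks $v_j$ of $m$ columns, padding the last block with zeros.
5. Return $p_j=W(G^{1/2})^\dagger v_j$, where $\dagger$ denotes the pseudoinverse.

Step 1 is feasible by Proposition 3.3. Each pass of Step 3 lowers the rank of $y$, preserves $\Phi(X)$, and does not increase the trace. At the end, $X$ has rank less than $(r+1)m$, so at most $r+1$ axes are returned. They satisfy (1) by Lemma 3.2.
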